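# Hyperplane-based signs and ranks in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ranks of randomized lift-interdirections, and the signed-rank test built on them, have been justified only for a fixed dimension $p$ and for numbers of hyperplanes growing faster than the sample size $n$. This article allows any dimension with $n-p\to\infty$. For elliptical data, standard scores and weak divergence conditions on the numbers of hyperplanes, the one-sample statistic is shown to be asymptotically chi-squared after an explicit correction. With the design sizes required previously, the correction can be omitted only if $p/n\to0$. Necessary and sufficient conditions for the consistency of the ranks are found for all elliptical distributions in fixed dimension and, under mild moment conditions, for normal scale mixtures in growing dimension. The local power is also derived for these mixtures.

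*Keywords:* Multivariate rank; Lift-interdirection; Interdirection; High dimension; One-sample test

## 1. Introduction

Angles and distances in a multivariate sample can be estimated by counting hyperplanes spanned by the data. The counts are affine invariant and need no estimator of scatter. Randles (1989) obtained signs in this way from interdirections, Hallin and Paindaveine (2002) combined them with pseudo-Mahalanobis ranks into optimal tests, and Oja and Paindaveine (2005) derived the ranks themselves from lift-interdirections. The counts were made affordable by sampling the hyperplanes (Hudecová et al., 2020) and by randomizing their symmetrization (Hudecová and Šiman, 2022). Further stochastic variants appear in Hudecová and Šiman (2024).

High-dimensional data motivate these developments, but the available theory appears to keep the dimension fixed. The main result of Hudecová and Šiman (2022) says that the randomized ranks are consistent and that the one-sample statistic is asymptotically $\chi^2_p$, provided that $p$ is fixed and both numbers of hyperplanes, divided by $n$, tend to infinity.

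Growing dimension is better understood for spatial signs; see Feng (2026). Paindaveine and Verdebout (2016) showed that the spatial sign test keeps its level in any dimension under spherical directions, and Feng (2015) optimized its radial weights. These tests are not affine invariant. Zhao (2026) studied two-sample tests based on Hettmansperger–Randles estimators, computed in a projected dimension proportional to $n$. None of these results covers hyperplane counts, which are built from U-statistics whose order grows with $p$.

This article extends both claims of Hudecová and Šiman (2022) to dimensions with $n-p\to\infty$. The null distribution is found for all elliptical distributions, under a moment condition on the scores and weak divergence conditions on the numbers of hyperplanes. The original test needs a correction once $p/n$ is not negligible, and so does the sign test of Randles (1989).

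The exact number of hyperplanes needed for consistent ranks is found for elliptical distributions in fixed dimension and for a wide class of normal scale mixtures in growing dimension. Any diverging number suffices in fixed dimension. Normal data in general require $p/n\to0$ and a number of larger order than $p^{3/2}+p^3/n$, and a small change in the counting removes the second term.

Section 2 fixes the notation and assumptions, Section 3 states the results, Section 4 evaluates the limit formulas, and Section 5 concludes. All proofs are in Appendix A.

## 2. Definitions and notation

Throughout, $n\to\infty$, and the dimension $p=p_n\ge2$ is any sequence with
$$n-p\to\infty .$$
Write $\gamma=p/n$. Dependence on $n$ is usually suppressed.

Let $X_1,\dots,X_n\in\mathbb R^p$ be independent with an elliptical density proportional to $f_p(\|\Sigma^{-1/2}(x-\theta)\|)$. The center $\theta$ and the positive definite matrix $\Sigma$ may vary with $n$, while $f_p$ depends on $n$ only through $p$. The null hypothesis is $H_0:\theta=0$. Put $d_i=\|\Sigma^{-1/2}X_i\|$ and $U_i=\Sigma^{-1/2}X_i/d_i$. Let $R_i^M$ be the rank of $d_i$, and let $\tilde F$ be the distribution function of $d_i$ under $H_0$.

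A set $q$ of $p-1$ indices almost surely determines a hyperplane through the origin and the points $X_l$, $l\in q$. Let $v_q$ be its unit normal and $s_{qi}=\operatorname{sign}(v_q'X_i)$, so that $s_{qi}=0$ for $i\in q$. A design $\mathcal Q_C$ of $m_C\ge1$ such sets gives the interdirections and estimated cosines
$$C_{ij}=\mathrm I(i\ne j)\sum_{q\in\mathcal Q_C}\frac{1-s_{qi}s_{qj}}2,\qquad c_{ij}=\cos(\pi C_{ij}/m_C).$$

A set $q$ of $p$ indices with signs $\eta_l=\pm1$ almost surely determines a hyperplane $\{x:a'x=1\}$ through the points $\eta_lX_l$, $l\in q$. A design $\mathcal Q_L$ of $m_L\ge1$ such signed sets gives
$$\widehat L_i=\sum_{\mathcal Q_L}\big\{\mathrm I(|a'X_i|>1)+\omega\,\mathrm I(i\in q)\big\},\qquad \omega\in\{1/2,1\}.$$
The choice $\omega=1/2$ yields the randomized lift-interdirections of Hudecová and Šiman (2022). The choice $\omega=1$ counts the hyperplanes meeting the closed segment from $-X_i$ to $X_i$. The results below hold for both.

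The ranks $\widehat R_i$ of the $\widehat L_i$ are called *consistent* if
$$\frac{\widehat R_i}{n+1}=\frac{R_i^M}{n+1}+o_P(1).$$
For a score function $K$ and $V$ uniform on $(0,1)$, the one-sample statistic is
$$S=\frac{p}{n\,\mathrm EK^2(V)}\sum_{i,j=1}^nK\Big(\frac{\widehat R_i}{n+1}\Big)K\Big(\frac{\widehat R_j}{n+1}\Big)c_{ij}.$$
Its counterpart for known $\Sigma$ and $\tilde F$ is
$$S^0=\frac{p}{n\,\mathrm EK^2(V)}\Big\|\sum_{i=1}^nK(\tilde F(d_i))U_i\Big\|^2 .$$
Define also
$$\beta=\frac{1}{n\,\mathrm EK^2(V)}\sum_{r=1}^nK^2\Big(\frac r{n+1}\Big),\qquad k_r=\frac{K(r/(n+1))}{\sqrt{\beta\,\mathrm EK^2(V)}},$$
so that $n^{-1}\sum_rk_r^2=1$. The $\chi^2_p$ and standard normal distribution functions are $G_p$ and $\Phi$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Assumption A.** *The sizes $m_C$ and $m_L$ are deterministic. The index sets of each design are sampled uniformly, with or without replacement. Every entry of $\mathcal Q_L$ receives its own uniformly distributed signs, and ties among the $\widehat L_i$ are broken at random. These choices are independent of one another and of the data.*

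**Assumption B.** *The function $K=K_p$ is continuous on $(0,1)$, not identically zero, and depends on $n$ only through $p$. There is $\delta>0$ such that, for every fixed $p$,*
$$\frac1n\sum_{r=1}^n|K_p(r/(n+1))|^{2+\delta}\to\int_0^1|K_p(u)|^{2+\delta}du<\infty .$$
*Along the sequence $p_n$, eventually $\beta>0$, and $n^{-1}\sum_r|k_r|^{2+\delta}=O(1)$.*

Assumption A includes complete designs. If $K$ does not vary with $p$, the last sentence of Assumption B follows from the rest, which is the usual condition on scores.

The sign scores $K=1$, the Wilcoxon scores $K(u)=u$ and the van der Waerden scores $K=\sqrt{G_p^{-1}}$ satisfy both Assumption B and
$$\sqrt p\,(\beta-1)\to0. \tag{1}$$
Only the last case needs a comment. The function $g=(G_p^{-1}-p)/\sqrt{2p}$ is monotone with $\int g=0$ and $\int g^2=1$, whence $n^{-1}\sum_rg(r/(n+1))=O(n^{-1/2})$. Monotonicity also gives $\sum_rK^4(r/(n+1))\le(n+1)p(p+2)$.

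## 3. Theory

The starting point is the following known result.

**Proposition 1** (Hudecová and Šiman, 2022). *Let $p$ be fixed and $\omega=1/2$, and let $H_0$ and Assumption A hold.*

1. *If $m_L/n\to\infty$, the ranks are consistent.*
2. *If also $m_C/n\to\infty$ and Assumption B holds, then $S\xrightarrow{\mathcal D}\chi^2_p$.*

In growing dimension, the difficulty of ranking depends on how strongly the distances $d_i$ concentrate. The densities $f_p$ must therefore be related to one another. The natural choice is a normal scale mixture, because these are the only elliptical families that are compatible with taking marginals in all dimensions (Kano, 1994).

**Assumption C.** *$X_i=\theta+\xi_i\Sigma^{1/2}Z_i$, where $Z_i\sim N(0,I_p)$ and $\xi_i>0$ are independent. The distribution function $F$ of $\xi_i$ does not depend on $n$, and $\mathrm E\xi_i^{-4}+\mathrm E\xi_i^{\epsilon}<\infty$ for some $\epsilon\in(0,1)$.*

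This covers normal and contaminated normal distributions and all Student distributions, including the Cauchy. Put $\mu=\mathrm E\xi_i^{-2}$ and
$$\Gamma=\frac{\sqrt p+p^2/n}{1-\gamma}\quad\text{if }\omega=\tfrac12,\qquad\qquad \Gamma=\frac{\sqrt p}{1-\gamma}\quad\text{if }\omega=1 .$$

**Proposition 2.** *Let $H_0$ and Assumption A hold.*

1. *If $p$ is fixed, the ranks are consistent if and only if $m_L\to\infty$.*
2. *If Assumption C holds and $F$ is continuous, they are consistent if and only if $m_L/\Gamma\to\infty$.*
3. *If Assumption C holds and $F$ has an atom, they are consistent if and only if $p/n\to0$ and $m_L/(p\Gamma)\to\infty$.*

For normal data and $\omega=1/2$, the condition $m_L/n\to\infty$ of Proposition 1 thus guarantees consistency exactly when $p=O(n^{2/3})$. Student data can be ranked consistently even when $p/n\to1$.

The null distribution does not require Assumption C. Define
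$$\sigma^2=(1-\gamma)^3+\frac{\pi^2}{4}(1-\gamma)^2\frac{p}{m_C},\qquad S^*=p+\frac{S/\beta-p}{\sigma}. \tag{2}$$
The correction involves no estimation.

**Proposition 3.** *Let $H_0$ and Assumptions A and B hold. Suppose that $(1-\gamma)^2m_C\to\infty$ and $p+m_L\to\infty$.*

1. *The corrected statistic satisfies*
$$\sup_x|\mathrm P(S^*\le x)-G_p(x)|\to0. \tag{3}$$
2. *If (1) holds, then (3) is true with $S$ in place of $S^*$ if and only if $\sigma\to1$.*

The condition on $m_C$ says that the expected number of sampled hyperplanes avoiding two given observations diverges. For fixed $p$, both design sizes may grow arbitrarily slowly. For $p\to\infty$, nothing is required of $m_L$, so the level is correct even when the ranks are inconsistent.

If $m_C/n\to\infty$, as in Proposition 1, then $\sigma\to1$ is equivalent to $p/n\to0$. In particular, the test of Randles (1989), which uses $K=1$ and the complete design, has size $1-\Phi(z_{1-\alpha}(1-\gamma)^{-3/2})+o(1)$ as $p\to\infty$. If instead $p/n\to0$ is given, then $\sigma\to1$ is equivalent to $m_C/p\to\infty$.

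The local power of the test rejecting for $S^*>G_p^{-1}(1-\alpha)$ is governed by
$$e=\frac{(1-\gamma)^2}{\sigma}=\sqrt{1-\gamma}\,\Big(1+\frac{\pi^2p}{4(1-\gamma)m_C}\Big)^{-1/2},\qquad b=\int_0^1\frac{k_{\lceil nu\rceil}}{F^{-1}(u)}\,du .$$

**Proposition 4.** *Let Assumptions A and B hold, and let $(1-\gamma)^2m_C\to\infty$.*

1. *If $p$ is fixed and $m_L\to\infty$, then $S-S^0$ and $S^*-S^0$ are $o_P(1)$ under $H_0$ and under contiguous alternatives.*

*In the next two claims, let Assumption C hold, $p\to\infty$, and $n\theta'\Sigma^{-1}\theta/\sqrt{2p}\to t\in[0,\infty)$.*

2. *If $m_L/\Gamma\to\infty$, or $F$ is degenerate, or $n^{-1}\sum_rk_r\to1$, then*
$$\frac{S^*-p}{\sqrt{2p}}-t\,e\,b^2\xrightarrow{\mathcal D}N(0,1).$$
3. *No sequence of tests of asymptotic level $\alpha$ has minimal power above $\Phi(t\mu-z_{1-\alpha})+o(1)$ over the shifts with the given value of $\theta'\Sigma^{-1}\theta$. The test based on $S^*$ attains this bound if $K=1/F^{-1}$ is continuous, $p/n\to0$, $m_C/p\to\infty$ and $m_L/\Gamma\to\infty$.*

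By claim 1, the fixed-dimensional local powers and efficiencies in Hudecová and Šiman (2022) remain valid for all diverging design sizes. The optimal scores in claim 3 are the rank analogue of the inverse-norm weights of Feng (2015).

The sign scores satisfy $n^{-1}\sum_rk_r=1$. The van der Waerden scores satisfy this in the limit $p\to\infty$, because $K_p/\sqrt p\to1$ locally uniformly. For normal data ($\xi_i=1$), both give the power $\Phi(te-z_{1-\alpha})+o(1)$. The noncentral $F$ distribution gives $\Phi(t\sqrt{1-\gamma}-z_{1-\alpha})+o(1)$ for Hotelling's test; compare Bai and Saranadasa (1996). If $t>0$ and $\limsup\gamma<1$, the corrected test therefore matches Hotelling's test if and only if $m_C/p\to\infty$.

## 4. Numerical illustration

Table 1 evaluates the limit formulas at $m_C=5n$, the design size used in the main simulation of Hudecová and Šiman (2022). This size falls outside Proposition 1 but is covered by the present results.

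**Table 1.** Limits for $p\to\infty$, $m_C=5n$, van der Waerden scores and $\alpha=0.10$. The last row is the ratio of the local shifts of $S^*$ and Hotelling's statistic for normal data. The entries are computed from Propositions 3 and 4, not simulated.

| $p/n$ | 0.01 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|
| $\sigma$ | 0.987 | 0.877 | 0.701 | 0.432 |
| Size of the test based on $S$ | 0.097 | 0.072 | 0.034 | 0.002 |
| Size of the test based on $S^*$ | 0.100 | 0.100 | 0.100 | 0.100 |
| $e/\sqrt{1-\gamma}$ | 0.998 | 0.974 | 0.927 | 0.818 |

That simulation includes $p=100$ and $n=1000$, and its authors note that the test sometimes loses to Hotelling's because of a lower empirical size. The column $p/n=0.10$ is in line with their observation.

## 5. Concluding remarks

In the settings studied here, with $p/n$ bounded away from one, the number of hyperplanes needed is driven by the dimension and does not increase with the sample size. The correction (2) and the choice $\omega=1$ add no computational cost.

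Some restriction on $n-p$ is unavoidable. If $p=n-1$, the observations satisfy a single linear relation. Randles' statistic is then an affine function of the squared sum of the signs of its coefficients, and no standardization makes it asymptotically normal.

In growing dimension, Propositions 2 and 4 are proved only under Assumption C. Other elliptical families and rates of convergence are left open.

## Appendix A. Proofs and auxiliary results

By affine invariance, take $\Sigma=I_p$. By passing to subsequences, it suffices to treat constant $p$ and $p\to\infty$, and bounded deterministic sequences may be assumed to converge. The letter $C$ denotes constants that do not depend on $n$. The lemmas are collected at the end and do not rely on the propositions.

Under $H_0$, write $X_i=\xi_iZ_i$ with independent standard normal vectors $Z_i$. Without Assumption C, this holds with $\xi_i=d_i/\|Z_i\|$ and $d_i$ independent of $Z_i$. Let $Z$ be the $n\times p$ matrix with rows $Z_i'$, and put
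$$H=Z(Z'Z)^{-1}Z',\qquad w_i=k_{\widehat R_i},\qquad \rho_{ij}=\frac1{m_C}\sum_{q\in\mathcal Q_C}s_{qi}s_{qj}.$$
Then
$$S/\beta-p=\frac pn\sum_{i\ne j}w_iw_jc_{ij},\qquad c_{ij}=\sin(\pi\rho_{ij}/2)\quad(i\ne j). \tag{A.1}$$

For fixed signs $\varepsilon_i=\pm1$, replace each $Z_i$ by $\varepsilon_iZ_i$ and each design sign $\eta_l$ by $\varepsilon_l\eta_l$. This preserves the joint null distribution, all hyperplanes and all ranks. Hence, under $H_0$,
$$\big(w_i,\ \xi_i,\ Z_i,\ c_{ij}\big)_{i,j}\overset{\mathcal D}=\big(w_i,\ \xi_i,\ \varepsilon_iZ_i,\ \varepsilon_i\varepsilon_jc_{ij}\big)_{i,j}. \tag{A.2}$$
This use of reflections comes from Hallin and Paindaveine (2002) and Hudecová and Šiman (2022).

**Proof of Proposition 2.** Call a pair $\{i,j\}$ discordant if $(\widehat R_i-\widehat R_j)(d_i-d_j)<0$. The sum $\sum_i|\widehat R_i-R_i^M|$ lies between the number of discordant pairs and twice that number (Diaconis and Graham, 1977). By exchangeability, consistency is equivalent to $\mathrm P(\{1,2\}\text{ is discordant})\to0$.

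Let $\mathrm P_*$ and $\mathrm E_*$ be conditional on all $\xi_i$ and $Z_i$. Let $1-y_i$ be the contribution of one random entry of $\mathcal Q_L$ to $\widehat L_i$. Then
$$\mathrm E_*y_i=(1-\gamma)\ell_i+(1-\omega)\gamma,$$
where $\ell_i$ is the proportion of hyperplanes with $|a'X_i|<1$ among those given by all signed sets avoiding $i$. Given $X_i$, this is a U-statistic of order $p$ with mean $\ell(d_i)$, where
$$\ell(r)=\mathrm P(r|U|<h).$$
Here $h=1/\|a\|$ is the distance of a random hyperplane from the origin, and $U$ is one coordinate of an independent uniform unit vector.

Under $\mathrm P_*$, the values of a function at two different entries of a design are nonpositively correlated. Variance bounds for sampling with replacement therefore apply to both sampling schemes.

*Constant $p$.* If $m_L\to\infty$, then $\widehat L_i/m_L=1-\ell(d_i)+o_P(1)$. For $r<r'$,
$$\ell(r)-\ell(r')=\mathrm P(h/r'\le|U|<h/r),$$
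which is positive whenever $\mathrm P(h<r')>0$. As $h$ is at most the norm of any point spanning the hyperplane, this holds almost surely for $r'=\max(d_1,d_2)$. Consistency follows.

If $m_L$ is bounded, the design avoids 1 and 2 with probability tending to one. Given such a design and the other observations, $\widehat L_1$ and $\widehat L_2$ are i.i.d. on $\{0,\dots,m_L\}$. They tie with probability at least $1/(m_L+1)$, and a tie is broken discordantly with probability $1/2$. This proves claim 1, and also claims 2 and 3 for constant $p$.

*Growing $p$: signal and noise.* Write $\asymp_P$ when each side is at most $O_P(1)$ times the other. Put $W=y_1-y_2$, so that $\widehat L_2-\widehat L_1$ is the sum of $W$ over the design. Let $v=\mathrm E_*W^2$ and $\Delta=\log(\ell_1/\ell_2)$. Lemma 2 gives $\ell_i\asymp_Pp^{-1/2}$ and
$$\Delta=\log(d_2/d_1)+O_P\big((n-p)^{-1/2}+p^{-1}\big)=O_P(1). \tag{A.3}$$
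Hence $(\mathrm E_*W)^2\asymp_P(1-\gamma)^2\Delta^2/p$.

Clearly $v\le\mathrm P_*(W\ne0)\le4v$. For $\omega=1$, Lemma 2 gives
$$\mathrm P_*(W\neq0)=(1-\gamma)\{\ell_1+\ell_2+O_P(1/p)\}.$$
For $\omega=1/2$, the event $\{W\neq0\}$ is enlarged by the event that $q$ contains exactly one of 1 and 2. The latter has probability $2\gamma(1-\gamma)n/(n-1)$. In both cases $v\asymp_P(1-\gamma)^2\Gamma/p$, and so
$$\Theta:=m_L(\mathrm E_*W)^2/v\ \asymp_P\ m_L\Delta^2/\Gamma. \tag{A.4}$$
Moreover, with probability tending to one, $(\mathrm E_*W)^2\le v/2$ and $\mathrm P_*(W\ne0)\le3/4$. Two statements hold on that event.

(i) By Chebyshev's inequality, $\widehat L_2-\widehat L_1$ has the sign of $\Delta$ with conditional probability at least $1-1/\Theta$.

(ii) If $\Theta\le M$ and sampling is with replacement, both orders of $\widehat R_1$ and $\widehat R_2$ have conditional probability at least some $c_M>0$. Indeed, the Berry–Esseen theorem gives the lower bound $\Phi(-\sqrt{2M})-C(m_Lv)^{-1/2}$, which suffices when $m_Lv$ exceeds a constant depending on $M$. Otherwise, all summands vanish with probability at least $\exp(-8m_Lv)$, and the tie is broken at random.

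Statement (ii) will be used only when $m_L=O(p\Gamma)=O(n^3)$. The two sampling schemes are then at total variation distance at most $m_L^2/\binom np$. This tends to zero, since $\binom np$ grows faster than any power of $n$.

*Growing $p$: thresholds.* On $\{\xi_1\ne\xi_2\}$, both $\Delta$ and $\log(d_2/d_1)$ equal $\log(\xi_2/\xi_1)+o_P(1)$. By (A.4) and (i),
$$m_L/\Gamma\to\infty\quad\Longrightarrow\quad\mathrm P(\xi_1<\xi_2,\ \widehat R_1>\widehat R_2)\to0. \tag{A.5}$$
If $m_L/\Gamma$ is bounded, (ii) shows that the ranks are inconsistent. This proves claim 2.

Now let $F$ have an atom, so that $\mathrm P(\xi_1=\xi_2)>0$. Given $\xi_1=\xi_2$, the variable $\sqrt p\log(d_2/d_1)=\sqrt p\log(\|Z_2\|/\|Z_1\|)$ is asymptotically standard normal. If $\gamma\to0$, it differs from $\sqrt p\,\Delta$ by $o_P(1)$ according to (A.3). Thus $\Theta\asymp_Pm_L/(p\Gamma)$ on this event. Statements (i), (ii) and (A.5) prove claim 3 when $\gamma\to0$.

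It remains to exclude consistency when $\gamma$ is bounded away from zero. By affine invariance, the ranks depend on the data only through $H$ and the $\xi_i$. By Lemma 3(1), given $H$, the difference $\|Z_1\|^2-\|Z_2\|^2$ is distributed as a sum of $n$ i.i.d. terms with bounded third absolute moments. The sum has mean $n(H_{11}-H_{22})=O_P(\sqrt n)$, and each term has variance
$$2H_{11}^2+2H_{22}^2-4H_{12}^2=4\gamma^2+o_P(1).$$
By the Berry–Esseen theorem, each sign of the difference has conditional probability at least $\Phi(-O_P(1))-o_P(1)$. On $\{\xi_1=\xi_2\}$, this sign determines the order of $d_1$ and $d_2$. The probability of discordance therefore stays away from zero. □

**Proof of Proposition 3.** Let $p$ be constant, so that $m_C,m_L\to\infty$. Then $\sigma\to1$, and $\beta\to1$ by uniform integrability. Put
$$w_i^0=K(\tilde F(d_i))/\sqrt{\mathrm EK^2(V)},\qquad g_{ij}=w_iw_jc_{ij}-w_i^0w_j^0U_i'U_j .$$
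Proposition 2 and the continuity of $K$ give $w_i-w_i^0=o_P(1)$. The law of large numbers for U-statistics and the bound $1/m_C$ on the sampling variance give $\rho_{12}=(2/\pi)\arcsin(U_1'U_2)+o_P(1)$. Hence $g_{12}=o_P(1)$.

The pair $(\widehat R_1,\widehat R_2)$ is uniform over pairs of distinct ranks. Thus $g_{12}$ is bounded in $L^{2+\delta}$, and $\mathrm Eg_{12}^2\to0$. By (A.2), the $g_{ij}$ with $i<j$ are orthogonal, so that
$$\mathrm E\Big(\frac1n\sum_{i\ne j}g_{ij}\Big)^2\le2\,\mathrm Eg_{12}^2\to0 .$$
The diagonal part of $S^0$ tends to $p$ in probability. By (A.1),
$$S-S^0=o_P(1),\qquad S^*-S^0=o_P(1), \tag{A.6}$$
and $S^0\xrightarrow{\mathcal D}\chi^2_p$ by the central limit theorem.

If $p\to\infty$, Lemma 4 with $u_i=1$ shows that $(S^*-p)/\sqrt{2p}$ is asymptotically standard normal. So is $(\chi^2_p-p)/\sqrt{2p}$. In both cases, Pólya's theorem yields (3).

Finally, (1) implies
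$$\frac{S-p}{\sqrt{2p}}=\beta\sigma\,\frac{S^*-p}{\sqrt{2p}}+o(1).$$
For $p\to\infty$, the left side is asymptotically standard normal exactly when $\sigma\to1$. For constant $p$, both statements in claim 2 have just been shown to hold. □

**Proof of Proposition 4.** Claim 1 follows from (A.6) and contiguity. For claim 2, the first step is to show that, under $H_0$,
$$\frac1n\sum_iw_i/\xi_i=b+o_P(1). \tag{A.7}$$
This is an identity when $F$ is degenerate. If $n^{-1}\sum_rk_r\to1$, then $n^{-1}\sum_r(k_r-1)^2\to0$, and both sides tend to $\mathrm E\xi_1^{-1}$.

If $m_L/\Gamma\to\infty$, put $V_i=(\widehat R_i-V)/n$ with an independent uniform $V$. Each $V_i$ is uniform on $(0,1)$, and (A.5) gives
$$F(\xi_1-)-o_P(1)\le V_1\le F(\xi_1)+o_P(1).$$
Every weak limit $(\xi,V_0)$ of $(\xi_1,V_1)$ therefore satisfies $F(\xi-)\le V_0\le F(\xi)$, and hence $\xi=F^{-1}(V_0)$, almost surely. As $F^{-1}$ is continuous almost everywhere, $1/\xi_1-1/F^{-1}(V_1)\to0$ in probability. This difference is bounded in $L^4$, so it also tends to zero in $L^2$. Averaging $n^{-1}\sum_iw_i/F^{-1}(V_i)$ over $V$ gives $b$, and (A.7) follows from the Cauchy–Schwarz inequality.

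The second step uses a rotation-averaged likelihood ratio, as Cutting et al. (2017) do for directional data. The law of $S^*$ depends on $\theta$ only through $\|\theta\|$, so $\theta$ may be taken uniform on a sphere. Regard the $\xi_i$ as observed, and put $Z_i=X_i/\xi_i$,
$$\lambda=\|\theta\|^2\sum_i\xi_i^{-2},\qquad u_i=\frac{\xi_i^{-1}}{(n^{-1}\sum_l\xi_l^{-2})^{1/2}},\qquad T=\frac1{\sqrt n}\sum_iu_iZ_i .$$
The likelihood ratio with respect to $H_0$ is $\exp(-\lambda/2)\Psi(\sqrt\lambda\|T\|)$, where $\Psi(x)=\mathrm E\exp(xU)$. Under $H_0$, the vector $T$ is standard normal and $\lambda/\sqrt{2p}\to t\mu$ in probability.

Since $\Psi''+(p-1)\Psi'/x=\Psi$, the nonnegative function $g=\Psi'/\Psi$ on $(0,\infty)$ satisfies
$$g(x)=\frac xp-x^{1-p}\int_0^xs^{p-1}g^2(s)\,ds .$$
This gives successively $g\le x/p$, then $0\le x/p-g\le x^3/p^3$, and then $g=x/p-x^3/\{p^2(p+2)\}+O(x^5/p^5)$. Therefore
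$$\log\Psi(x)=\frac{x^2}{2p}-\frac{x^4}{4p^2(p+2)}+O(x^6/p^5)$$
uniformly in $x\ge0$. Under $H_0$, the log-likelihood ratio is consequently
$$t\mu\,\frac{\|T\|^2-p}{\sqrt{2p}}-\frac{t^2\mu^2}2+o_P(1). \tag{A.8}$$

The diagonal part $n^{-1}\sum_iu_i^2(\|Z_i\|^2-p)/\sqrt{2p}$ is conditionally centered, with variance $n^{-2}\sum_iu_i^4=o_P(1)$. Thus $(\|T\|^2-p)/\sqrt{2p}=Q_2+o_P(1)$ in the notation of Lemma 4. By that lemma and (A.7), the variable $(S^*-p)/\sqrt{2p}$ and (A.8) are jointly asymptotically normal, with covariance $\lim t\mu\cdot eb^2/\mu$. Le Cam's third lemma proves claim 2.

The bound in claim 3 follows from (A.8) and the Neyman–Pearson lemma, because minimal power is at most average power. The function $K=1/F^{-1}$ is monotone and belongs to $L^4$, so its step approximations converge in $L^2$ and $b^2\to\mu$. The remaining conditions give $e\to1$. □

**Lemma 1.**

(1) *If $q,q'$ are independent uniform $k$-subsets of an $N$-set and $j=|q\setminus q'|$, then, for integers $r\ge1$,*
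$$\mathrm E\prod_{l=1}^r\frac1{j+l}\le\prod_{l=1}^r\frac{N+l}{(N-k+l)(k+l)} .$$

(2) *If $G$ is a $k\times N$ standard normal matrix with $k\le N$ and $y$ is fixed, the shortest solution of $Ga=y$ satisfies $\|a\|^2\overset{\mathcal D}=\|y\|^2/\chi^2_{N-k+1}$.*

(3) *Let $y_1,\dots,y_j$ be i.i.d. with $\mathrm Ey_1^2=1$ and $\mathrm Ey_1^4+\mathrm E|y_1|^{-\epsilon}\le B$. If $j\ge j_0:=\lceil6/\epsilon\rceil$ and $0<r\le3/2$, then $\mathrm E(j^{-1}\sum_ly_l^2)^{-r}=1+O(1/j)$, with a constant depending only on $B$ and $\epsilon$.*

**Proof.** (1) Multiply $\mathrm P(j=x)=\binom{N-k}x\binom k{k-x}/\binom Nk$ by $\prod_l(N-k+l)/(x+l)$. This turns the first binomial coefficient into $\binom{N-k+r}{x+r}$. By Vandermonde's identity, the sum over $x$ is at most $\binom{N+r}{k+r}/\binom Nk$.

(2) Here $\|a\|^2=y'(GG')^{-1}y$, whose law is given by Theorem 3.2.12 of Muirhead (1982).

(3) Let $Y=j^{-1}\sum_ly_l^2$. Jensen's inequality gives $\mathrm EY^{-r}\ge1$. On the other hand,
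$$Y^{-r}\le1-r(Y-1)+C(Y-1)^2+Y^{-r}\,\mathrm I(Y<1/2).$$
The lower-tail bound for sums of nonnegative variables gives $\mathrm P(Y<1/2)\le\exp\{-j/(8B)\}$. The inequality of arithmetic and geometric means gives $\mathrm EY^{-2r}\le(\mathrm E|y_1|^{-4r/j})^j\le B^{4r/\epsilon}$. Take expectations and apply the Cauchy–Schwarz inequality to the last term. □

**Lemma 2.** *Let $H_0$ and Assumptions A and C hold, and let $p\to\infty$. Then*
$$\ell_1=\frac{2}{\pi\sqrt\mu\,d_1}\Big\{1+O_P\big((n-p)^{-1/2}+p^{-1}\big)\Big\},$$
*and one random entry of $\mathcal Q_L$ satisfies $\mathrm P_*(|a'X_1|<1,\ |a'X_2|<1)=O_P((1-\gamma)/p)$.*

**Proof.** The density of $U$ is $\phi_p(1-z^2)^{(p-3)/2}$ with $\phi_p^2=p/(2\pi)+O(1)$. Hence, for $p\ge5$ and $z\ge0$,
$$2\phi_pz(1-pz^2)\le\mathrm P(|U|<z)\le2\phi_pz. \tag{A.9}$$
Let $\Lambda_k$ denote a sum of $k$ independent copies of $\xi_1^{-2}$. By Lemma 1(2), $h^2\overset{\mathcal D}=\chi_1^2/\Lambda_p$ with independent numerator and denominator. Lemma 1(3) then gives
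$$\mathrm Eh=\sqrt{2/(\pi\mu p)}\,\{1+O(1/p)\},\qquad \mathrm Eh^2=O(p^{-1}),\qquad\mathrm Eh^3=O(p^{-3/2}).$$

The event in the last assertion requires $1,2\notin q$. Given $d_1$ and $d_2$, its probability is at most $(1-\gamma)4\phi_p^2\,\mathrm Eh^2/(d_1d_2)$. Since $d_i\asymp_P\sqrt p$, that assertion follows from Markov's inequality.

Now condition on $X_1=x$. It suffices to work uniformly in $r=\|x\|\in[\sqrt p/M,M\sqrt p]$ for each fixed $M$. By (A.9),
$$\ell(r)=\frac2{\pi\sqrt\mu\,r}\{1+O(1/p)\}. \tag{A.10}$$
It remains to show that the conditional variance of $\ell_1$ is at most $C\ell(r)^2/(n-p)$.

Averaging over the signs is a conditional expectation and cannot increase the variance. One may therefore consider the U-statistic with all signs positive. Its variance is $\mathrm E\zeta_{|q\cap q'|}$, where $q,q'$ are independent uniform $p$-subsets of $\{2,\dots,n\}$ and
$$\zeta_k=\mathrm P(|a'x|<1,\ |\tilde a'x|<1)-\ell(r)^2$$
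for two hyperplanes $a,\tilde a$ sharing exactly $k$ observations. Clearly $\zeta_0=0$.

Let $k\ge1$ and $j=p-k\ge j_0$. By rotation invariance, $x/r$ may be replaced by an independent uniform unit vector. Its projection on a plane has density at most $p/(2\pi)$. The two inequalities define a parallelogram of area $4/(r^2\|a\wedge\tilde a\|)$, where $\|a\wedge\tilde a\|$ is the area spanned by $a$ and $\tilde a$. Hence
$$\zeta_k+\ell(r)^2\le\frac{2p}{\pi r^2}\,\mathrm E\|a\wedge\tilde a\|^{-1}. \tag{A.11}$$

Condition on the $\sigma$-field $\mathcal F$ of the shared observations, and let $\mathcal V$ be their span. Then $a=a_0+a_1$ and $\tilde a=a_0+\tilde a_1$, where $a_0\in\mathcal V$ is $\mathcal F$-measurable and $a_1,\tilde a_1$ are i.i.d. and spherical in the $j$-dimensional space $\mathcal V^\perp$. Projection on $\mathcal V^\perp$ does not increase area. The reciprocal sine of the angle between $a_1$ and $\tilde a_1$ has mean $\phi_j/\phi_{j-1}=1+O(1/j)$. Thus
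$$\mathrm E(\|a\wedge\tilde a\|^{-1}\mid\mathcal F)\le(1+C/j)\{\mathrm E(\|a_1\|^{-1}\mid\mathcal F)\}^2 .$$

The vector $a_1$ solves the $j$ equations $Z_l'a_1=y_l$, where $y_l=\xi_l^{-1}-Z_l'a_0$ and $l$ runs over the unshared observations. Given $\mathcal F$, the $y_l$ are i.i.d. and independent of the projections of the $Z_l$ on $\mathcal V^\perp$. With $\tau^2=\mu+\|a_0\|^2$, their conditional moments satisfy
$$\mathrm Ey_l^2=\tau^2,\qquad\mathrm Ey_l^4\le C\tau^4,\qquad\mathrm E|y_l|^{-\epsilon}\le C\tau^{-\epsilon}.$$
The last bound holds because a normal variable with mean $c$ and standard deviation $s$ has absolute moment of order $-\epsilon$ at most $C\min(|c|^{-\epsilon},s^{-\epsilon})$. Parts (2) and (3) of Lemma 1 now give
$$\{\mathrm E(\|a_1\|^{-1}\mid\mathcal F)\}^2\le\frac{2}{\pi j\tau^2}(1+C/j).$$

By Lemma 1(2), $\|a_0\|^2\overset{\mathcal D}=\Lambda_k/Y$ with an independent $Y\sim\chi^2_{j+1}$. Two applications of Jensen's inequality and Lemma 1(3) yield
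$$\mathrm E\tau^{-2}=\mathrm E\frac{Y}{\mu Y+\Lambda_k}\le\mathrm E\frac{j+1}{\mu(j+1)+\Lambda_k}\le\mathrm E\frac{j+1}{\Lambda_{p+1}}\le\frac{j+1}{\mu p}(1+C/p).$$
The right side of (A.11) is therefore at most $4(1+C/j)/(\pi^2\mu r^2)$. Its leading term cancels against the square of (A.10), which leaves $\zeta_k\le C\ell(r)^2/j$.

The ratio $\zeta_k/k$ is nondecreasing in $k$ (Hoeffding, 1948, Theorem 5.1). Comparing $k<p/2$ with $\lceil p/2\rceil$ improves the bound to
$$\zeta_k\le\frac{C\ell(r)^2}{p}\,\frac{k}{j+1}=\frac{C\ell(r)^2}p\Big(\frac{p+1}{j+1}-1\Big),\qquad j\ge j_0 .$$
For $j=|q\setminus q'|$, Lemma 1(1) bounds the mean of the last bracket by $p/(n-p)$. Finally, $\zeta_k\le1$, and $\mathrm P(j<j_0)\le j_0n^{2j_0}/\binom{n-1}p$ decreases faster than any power of $n$. The variance bound follows. □

**Lemma 3.** *Let $H_0$ and Assumption A hold, let $p\to\infty$, and put $\nu=p(1-\gamma)$.*

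(1) *Given $H$, the matrix $ZZ'$ is distributed as $\sum_{l=1}^ng_lg_l'$ with i.i.d. $g_l\sim N(0,H)$. The variables $N_{ij}=n\{H_{ij}-\gamma\,\mathrm I(i=j)\}/\sqrt\nu$, $i\le j\le4$, converge jointly to independent centered normal variables, with unit variance for $i<j$.*

(2) *Suppose that $(1-\gamma)^2m_C\to\infty$ and $e\to e_0$. For $i\ne j$, put*
$$Y_{ij}=\sqrt p\,c_{ij}/\sigma,\qquad D_{ij}=Z_i'Z_j/\sqrt p .$$
*These variables are bounded in every $L^r$, $r<\infty$. The six pairs $(Y_{ij},D_{ij})$, $i<j\le4$, converge jointly to independent centered normal pairs with unit variances and correlation $e_0$.*

**Proof.** Note that $\nu\ge\min(p,n-p)/2\to\infty$.

(1) Write $Z=O(Z'Z)^{1/2}$. The frame $O$ is independent of the Wishart matrix $Z'Z$. Since $H=OO'$ and $ZZ'=O(Z'Z)O'$, the first assertion follows.

The leading $4\times4$ block of the uniformly distributed projection $H$ has the law of $(A+B)^{-1/2}A(A+B)^{-1/2}$. Here $A$ and $B$ are independent standard Wishart matrices with $p$ and $n-p$ degrees of freedom. Now $(A+B)/n\to I_4$ in probability, and
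$$\frac{A-\gamma(A+B)}{\sqrt\nu}=\sqrt{1-\gamma}\,\frac{A-pI_4}{\sqrt p}-\sqrt\gamma\,\frac{B-(n-p)I_4}{\sqrt{n-p}} .$$
The central limit theorem gives the second assertion. In particular, the leading block of $H/\gamma$ tends to $I_4$ in probability.

(2) Up to a scalar, $Zv_q$ is the only nonzero vector in the range of $H$ that vanishes on $q$. The products $s_{qi}s_{qj}$ are therefore functions of $H$. Let $\bar\rho_{ij}$ be their average over all $q$. The proportion of sets avoiding two given indices is
$$\kappa=\frac{(n-p+1)(n-p)}{n(n-1)}=(1-\gamma)^2\{1+o(1)\}.$$

*Moments of the complete average.* For even $r$ and an $r\times r$ correlation matrix $R$, let $\psi(R)$ be the expected product of the signs of the coordinates of a $N(0,R)$ vector. Integrating out $Z_1$ and $Z_2$ gives
$$\mathrm E\bar\rho_{12}^{\,r}=\kappa^r\,\mathrm E\psi(R)^2,\qquad R_{kl}=v_{q_k}'v_{q_l}, \tag{A.12}$$
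where $q_1,\dots,q_r$ are independent uniform $(p-1)$-subsets of $\{3,\dots,n\}$.

The function $\psi$ is bounded, is smooth near the identity, and changes sign when one coordinate is reflected. Each monomial of its Taylor expansion in the off-diagonal entries must thus involve all $r$ indices, and so has degree at least $r/2$. Consequently, $\psi(R)^2\le C\sum_{k<l}|R_{kl}|^r$.

Given the observations shared by $q_1$ and $q_2$, the two normals are, up to sign, independent uniform unit vectors in a space of dimension $J=|q_1\setminus q_2|+1$. Lemma 1(1) gives
$$\mathrm ER_{12}^2=\mathrm EJ^{-1}\le1/\nu,\qquad\mathrm ER_{12}^r\le C\,\mathrm EJ^{-r/2}\le C\nu^{-r/2}.$$
Hence $P_{ij}=\pi\sqrt\nu\,\bar\rho_{ij}/(2\kappa)$ is bounded in every $L^r$. For $r=2$ one has $\psi(R)=(2/\pi)\arcsin R_{12}$, and $\arcsin^2z\le z^2+Cz^4$ yields
$$\mathrm EP_{12}^2\le1+C/\nu .$$

*Linearization.* For a set $q$ avoiding 1 and 2, $\mathrm E(s_{q1}s_{q2}Z_1'Z_2)=2/\pi$. By part (1), $\mathrm E(Z_1'Z_2\mid H)=nH_{12}$. Therefore
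$$\mathrm EP_{12}N_{12}=\frac\pi{2\kappa}\,\mathrm E(\bar\rho_{12}Z_1'Z_2)=1 .$$
As $H^2=H$ and $H_{11}$ has the beta distribution with parameters $p/2$ and $(n-p)/2$,
$$\mathrm EN_{12}^2=\frac{n^2\,\mathrm EH_{11}(1-H_{11})}{\nu(n-1)}=\frac{n^2}{(n-1)(n+2)}\le1 .$$
Combining the last three displays gives
$$\mathrm E(P_{12}-N_{12})^2\le C/\nu\to0. \tag{A.13}$$

*Sampling error.* Put $N'_{ij}=\sqrt{m_C/\kappa}\,(\rho_{ij}-\bar\rho_{ij})$, and first let sampling be with replacement. Each summand $s_{qi}s_{qj}$ is bounded by one and is nonzero with conditional probability $\kappa$. Since $m_C\kappa\to\infty$, Rosenthal's inequality bounds $N'_{ij}$ in every $L^r$.

For two different pairs $\{i,j\}$ and $\{k,l\}$, the complete average of $s_{qi}s_{qj}s_{qk}s_{ql}$ has second moment at most $\mathrm E\bar\rho_{12}^2\le C\kappa^2/\nu$. Indeed, expand the square as in (A.12). A term vanishes unless both sets avoid all the indices involved, and it then equals $\mathrm E\psi^2$ or $\mathrm E\psi^4$, with $r=2$.

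The conditional covariance matrix of $(N'_{ij})_{i<j\le4}$ therefore tends to the identity in probability. The normalized summands are bounded by $2/\sqrt{m_C\kappa}$. By Lindeberg's theorem, the conditional law of this vector given $H$ converges in probability to the standard normal law.

The moment bounds also hold without replacement, since this scheme does not increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4). If $m_C\le n^3$, the limit law holds too, because the two schemes are at total variation distance at most $m_C^2/\binom n{p-1}\to0$.

*Conclusion.* One has
$$\frac{\pi\sqrt p}{2\sigma}\rho_{ij}=\alpha_1P_{ij}+\alpha_2N'_{ij},\qquad\alpha_1=\frac{\kappa}{\sigma\sqrt{1-\gamma}},\quad\alpha_2=\frac{\pi}{2\sigma}\sqrt{\frac{p\kappa}{m_C}},$$
and $\alpha_1^2+\alpha_2^2\to1$ by (2). If $m_C>n^3$, then $\alpha_2^2=O(n^2/m_C)\to0$, and the limit law of $N'$ is not needed.

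Since $|\sin z|\le|z|$, all moments of $Y_{ij}$ are bounded. Since $\sigma/\sqrt p\to0$, (A.1) and (A.13) give
$$Y_{ij}=\alpha_1N_{ij}+\alpha_2N'_{ij}+o_P(1).$$
The moments of $D_{ij}$ are clearly bounded, and
$$D_{ij}=\sqrt{1-\gamma}\,N_{ij}+\sqrt\gamma\,N''_{ij},\qquad N''_{ij}=\frac{Z_i'Z_j-nH_{ij}}{\gamma\sqrt n}.$$
By part (1) and Lyapunov's theorem, the conditional law of $(N''_{ij})_{i<j\le4}$ given $H$ also converges in probability to the standard normal law. The array $N$ is a function of $H$, and $N'$ and $N''$ are conditionally independent given $H$. The three arrays are thus asymptotically independent. The limiting correlation is $\lim\alpha_1\sqrt{1-\gamma}=\lim\kappa/\sigma=e_0$. □

**Lemma 4.** *Let Assumption B and the conditions of Lemma 3(2) hold. Let $u_1,\dots,u_n$ be functions of $\xi_1,\dots,\xi_n$ such that $n^{-1}\sum_iu_i^2=1$, $n^{-1}\sum_iu_i^4=O_P(1)$, and $n^{-1}\sum_iw_iu_i$ tends in probability to a constant $b_0$. Then*
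$$Q_1=\frac{S^*-p}{\sqrt{2p}}=\frac1{\sqrt2\,n}\sum_{i\ne j}w_iw_jY_{ij}\qquad\text{and}\qquad Q_2=\frac1{\sqrt2\,n}\sum_{i\ne j}u_iu_jD_{ij}$$
*are jointly asymptotically normal, with zero means, unit variances and covariance $e_0b_0^2$.*

**Proof.** The weights $w_i$ may depend on the directions of the observations. This is handled by a bound that is uniform over the weights, obtained by counting four-cycles as for quasi-random graphs (Chung et al., 1989).

Let $M$ be the matrix with zero diagonal whose other entries are given by one of
$$Y_{ij},\qquad D_{ij},\qquad Y_{ij}^2-1,\qquad D_{ij}^2-1,\qquad Y_{ij}D_{ij}-e_0 .$$
Lemma 3(2) and uniform integrability give $\mathrm EM_{12}M_{23}M_{34}M_{41}\to0$. By exchangeability, $\mathrm E\operatorname{tr}M^4=o(n^4)$, and so
$$\|M\|_{\rm op}=o_P(n). \tag{A.14}$$

Fix real $x,y$, and let $A$ have zero diagonal and other entries $A_{ij}=(xw_iw_jY_{ij}+yu_iu_jD_{ij})/n$. Let $w^B$ and $u^B$ arise by replacing the weights larger than $B$ in absolute value by zero, and define $A^B$ from them. Use the inner product $\langle w,u\rangle=n^{-1}\sum_iw_iu_i$ and the correspondingly normalized norms $\|\cdot\|_s$. For fixed $B$, (A.14) yields $\|A^B\|_{\rm op}=o_P(1)$ and, for the Frobenius norm,
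$$\|A^B\|_{\rm F}^2=x^2\|w^B\|_2^4+y^2\|u^B\|_2^4+2xye_0\langle w^B,u^B\rangle^2+o_P(1).$$

One may assume $\delta\le2$. Put $s=2+\delta/2$. Hölder's inequality and the moment bounds of Lemma 3(2) give
$$\|A-A^B\|_{\rm F}\le O_P(1)\big(\|w-w^B\|_s+\|u-u^B\|_s\big)\le O_P(1)\,B^{-\delta/(2s)},$$
where the $O_P(1)$ factors do not depend on $B$. Letting first $n$ and then $B$ tend to infinity shows that, in probability,
$$\|A\|_{\rm op}\to0,\qquad\|A\|_{\rm F}^2\to s_0^2:=x^2+y^2+2xye_0b_0^2 .$$

By (A.2), $xQ_1+yQ_2$ has the law of $\varepsilon'A\varepsilon/\sqrt2$, where $\varepsilon$ consists of independent symmetric signs and is independent of $A$. For deterministic symmetric matrices with zero diagonal, vanishing operator norm and squared Frobenius norm tending to $s_0^2$, this form converges to $N(0,s_0^2)$ (de Jong, 1987). Apply that result conditionally on $A$ and use the Cramér–Wold device. □
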